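# Which Networks Can Coexist as Equilibria of an Information Gathering Game?

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the network formation game of Alaa, Ahuja and van der Schaar, agents hold correlated random variables, pay for links, and benefit from the joint entropy they reach. We ask when several given networks can all be Nash equilibria of one such game, with the information, the benefit function and the link cost unknown. For networks without isolated agents and a homogeneous link cost, we find an exact threshold. Up to three networks coexist whenever the Shannon inequalities allow it, so a linear program decides the question. For four networks, the question is undecidable. We turn each simple connected matroid of rank three into four networks that coexist exactly when the matroid is entropic. Undecidability persists when link costs may depend on the recipient. For every fixed benefit function of the model, it also holds for coexistence up to arbitrarily small error.

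**Index Terms**—Entropic region, information networks, network formation, non-Shannon inequalities, undecidability.

## I. Introduction

The links of a self-organizing network are usually easier to observe than the information its members hold. An observer who sees the same agents settle into different networks may explain this by multiple equilibria. This paper studies when that explanation is possible.

### A. Motivation

Alaa, Ahuja and van der Schaar [1] describe a *cognitive information network* (CIN) by a point of the entropic region. Multiple equilibria are central to their analysis: their Maximum Information Loss compares two equilibria of the same game. It is therefore natural to ask which networks can be equilibria together.

The question also tests the role of entropy in the model. The analysis in [1] uses only the Shannon inequalities, although entropy obeys further laws [4]. If those laws never affected which equilibria occur, any monotone submodular function would describe the same behavior.

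### B. Related Works

The game of [1] extends the two-way flow model of Bala and Goyal [2]. Both papers go from payoffs to networks. The closest work we know in the reverse direction is by Kalyanaraman and Umans [3]. In the Jackson–Wolinsky model, they show that inferring link prices from stable networks is easy, whereas inferring valuations is NP-hard.

Matroids and entropy functions have been encoded in network *coding* problems [5], [6], and Li [7] proved that network coding is undecidable. Kühne and Yashfe [8] proved that recognizing entropic matroids is undecidable, and Yashfe [9] did the same for almost entropic matroids. Our undecidability results are reductions from [8] and [9]. A coding problem can prescribe each functional dependence separately. Here all dependences must be forced by the incentives in four networks on the same agents.

### C. Summary of contributions

All results concern networks without isolated agents. Section II presents the model. Section III shows that, with a homogeneous cost, the Shannon inequalities decide the coexistence of up to three networks. Section IV shows that coexistence of four networks is undecidable, with homogeneous or recipient-dependent costs. Section V treats approximate equilibria under a fixed benefit function. Sections VI and VII give open questions and conclusions. Proofs are in the appendices.

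## II. Basic Model

### A. Information model

Each agent $i\in\mathcal N=\{1,\dots,N\}$ holds a discrete random variable $X_i$ of finite entropy. The *value* of a set $S$ of agents is
$$v(S)=f(H(X_S)).$$
The *benefit function* $f$ is twice continuously differentiable, strictly increasing and concave, with $f(0)=0$.

The function $v$ is a *polymatroid*: it is monotone and submodular, and $v(\emptyset)=0$. These conditions are the Shannon inequalities. Write $v(S|T)=v(S\cup T)-v(T)$, and say that $T$ *determines* $S$ if $v(S|T)=0$. For disjoint $T,S_1,\dots,S_m$, every polymatroid satisfies
$$\sum_j v(S_j\,|\,\mathcal N\setminus S_j)\le v\Big(\bigcup_jS_j\,\Big|\,T\Big)\le\sum_jv(S_j|T).\tag{1}$$

A matroid is *entropic* if a positive multiple of its rank function is an entropy function. A polymatroid is *almost entropic* if it is a limit of entropy functions.

### B. Network formation game

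Each agent chooses which links $i\to j$ to sponsor, and information flows both ways along links. A *network* $g$ is a strategy profile, so it records who sponsors each link. If $C$ is the component of $i$, then
$$u_i(g)=v(C)-\sum_{j:\,i\to j}c_j,\qquad c_j>0.$$
These costs are *recipient-dependent*. They are *homogeneous* if every $c_j$ equals the same number $c$.

An agent who sponsors no link is a *root*. The other agents are *sponsors*, and they form a set $Z$. In a forest, the *side* of a link $i\to j$ is the component of $i$ after that link is deleted.

### C. Stability concept and coexistence

We use pure Nash equilibrium (NE).

**Definition 1 (Coexistence).** Networks on $\mathcal N$ *coexist* if one choice of random variables, benefit function and link costs makes all of them NE.

**Definition 2 (Shannon test).** Networks on $\mathcal N$ *pass the Shannon test* if some polymatroid $v$ makes all of them NE at the homogeneous cost $c=1$.

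The Shannon test is a finite linear program in the numbers $v(S)$.

## III. Coexistence of Three Networks for Homogeneous Link Costs

### A. Motivating example with four agents: can one equilibrium exclude another?

Suppose that the network with links $1\to2$ and $3\to4$ is an NE. Either sponsor could redirect her link to the other component, so
$$v(\{1,2\})\ge v(\{1,3,4\})\ge v(\{3,4\})\ge v(\{1,2,3\})\ge v(\{1,2\}).$$
Hence agents 3 and 4 together know everything that agent 1 knows. The star in which agent 2 sponsors links to everyone is then not an NE, because its link to agent 1 is useless. Each of these two networks is an NE of some CIN, but they do not coexist.

### B. Characterization of the NE

**Lemma 1 (Equal information).** *Let $v$ be a polymatroid and $c$ a homogeneous cost. A network without isolated agents is an NE if and only if it is a tree, or a disconnected forest in which nobody sponsors two links, and there is a level $\lambda$ such that*

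- **(N1)** $v(C)=v(C\cup Z)=\lambda$ *for every component* $C$;
- **(N2)** $v(C\cup C')\le\lambda+c$ *for all components* $C,C'$;
- **(N3)** $v(B)\le\lambda-c$ *for every side* $B$.

*Proof.* See Appendix A. ∎

Thus all components hold equally much information, and each knows what every sponsor knows. The conditions in [1, Theorem 2] omit the redirection of links, and we do not use them. For example, let agents 1 and 3 know nothing, let agent 2 hold two independent fair bits, and let agent 4 hold these and a third. With $f(x)=x$ and $c=3/2$, the components $\{1,2\},\{3,4\}$ meet those conditions but violate (N1).

### C. Sufficiency of the Shannon test

**Theorem 1 (Three networks).** *For at most three networks without isolated agents, on any number of agents, the following are equivalent.*

1. *They coexist with a homogeneous link cost.*
2. *They pass the Shannon test.*
3. *They coexist with a homogeneous link cost, with $f(x)=x$, and with each $X_i$ a linear function of one uniform random vector over a finite field.*

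*In particular, their coexistence with a homogeneous link cost is decidable.*

*Proof.* See Appendix B. ∎

Three such observations cannot distinguish entropy from an arbitrary submodular value, nor general random variables from linear codes.

## IV. Coexistence of Four Networks for Homogeneous and Heterogeneous Link Costs

### A. The networks of a matroid

Let $M$ be a simple connected matroid of rank three, with point set $E$ and rank function $r$. Since $M$ has no coloop, every line misses at least two points. Fix $e_0\in E$.

Agents come in *pairs*, each consisting of a *leader* and a *follower* and labelled by a point. Pairs are arranged in disjoint *groups*, each with one distinguished pair, its *head*. No head is labelled $e_0$. There are three kinds of group.

- **(a)** For each basis, take three pairs labelled by its points. One of them is the head.
- **(b)** For each collinear triple, take three pairs labelled by its points, and a head labelled by a point off their line.
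- **(c)** For each $e\in E$, choose a basis $\{e,e',e''\}$. Take two *auxiliary* pairs $a_e,b_e$ labelled $e',e''$, and a head labelled by a point off the line $e'e''$.

Let $P_e$ be the union of the non-auxiliary pairs labelled $e$. Put $P_S=\bigcup_{e\in S}P_e$ and $D_e=P_e\cup a_e\cup b_e$. The sets $D_e$ partition the $O(|E|^3)$ agents.

In all four networks, each follower links to her leader. The leaders within each component form a directed path, as follows.

| Network | Components | The path ends at the leader of |
|---|---|---|
| $g^1_M$ | the pairs | the pair itself |
| $g^2_M$ | the sets $D_e$ | $a_e$ |
| $g^3_M$ | the sets $D_e$ | $b_e$ |
| $g^4_M$ | the groups | the head |

The first network fixes a unit of information. The next two place $P_e$ on two different lines, which forces its pairs to be copies of one point. The last uses these copies to test all triples at once.

### B. Characterization of coexistence

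**Lemma 2 (Rigidity).** *The networks $g^1_M,\dots,g^4_M$ pass the Shannon test. If they are NE for a polymatroid $v$ and recipient-dependent costs, then for $c=\min_jc_j$ and some number $\mu$,*
$$v(P_S)=\mu+c\,r(S)\qquad(\emptyset\ne S\subseteq E).\tag{2}$$

*Proof.* See Appendix C. ∎

**Theorem 2 (Four networks).** *Let $M$ be a simple connected matroid of rank three. The networks $g^1_M,\dots,g^4_M$ coexist if and only if $M$ is entropic. This holds whether costs are homogeneous or recipient-dependent, and whether $f$ is unknown or fixed to be $f(x)=x$.*

**Corollary 1.** *In each of these settings, no algorithm decides whether four given networks without isolated agents coexist.*

*Proof.* See Appendix D. ∎

By Theorem 1, four is the least possible number for homogeneous costs and networks without isolated agents.

## V. Approximate Coexistence for a Fixed Benefit Function

Exact coexistence of the networks of $M$ forces $f$ to be affine on an interval. Allowing a vanishing error removes this restriction, and covers for instance the function $\log(1+x)$ used in [1].

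Fix $f$. Networks *approximately coexist* if, for every $\varepsilon>0$, there are random variables and a homogeneous cost $c$ for which no agent in any of the networks gains more than $\varepsilon c$ by deviating.

**Theorem 3 (Approximate equilibria).** *Fix any benefit function $f$, and let $M$ be a simple connected matroid of rank three. Then $g^1_M,\dots,g^4_M$ approximately coexist if and only if $M$ is almost entropic. Consequently, approximate coexistence of four networks without isolated agents is undecidable for each fixed $f$.*

*Proof.* See Appendix E. ∎

**Illustrative example 1.** The non-Desargues matroid has 10 points, 9 collinear triples and 111 bases, and it is not almost entropic (see [10, Section 3]). It yields four networks on 798 agents that pass the Shannon test but do not coexist, even approximately. Non-Shannon inequalities therefore restrict which networks can be observed together.

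## VI. Future Work and Extensions

**1- Isolated agents and heterogeneous costs:** Theorem 1 covers neither. We do not know whether coexistence of three networks remains decidable in these settings.

**2- Strictly concave benefits:** Theorem 3 leaves open the decidability of exact coexistence for a fixed strictly concave $f$.

**3- Small populations:** We have not tried to minimize the number of agents for which the Shannon test is insufficient.

## VII. Conclusions

We studied which networks can be equilibria of the same CIN. With a homogeneous cost and no isolated agents, the Shannon inequalities give the complete answer for up to three networks. Four networks can express the entropic representability of any simple connected rank-three matroid, so no algorithm gives the complete answer for them.

## Appendix A: Proof of Lemma 1

Since costs are positive, an NE has no cycle and no doubly sponsored link.

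For a tree, (N1) and (N2) hold with $\lambda=v(\mathcal N)$, and (N3) says that deleting one link is unprofitable. This suffices. The links of an agent lead to disjoint subtrees, and a deviation that misses $m$ of them saves at most $mc$ and, by (1), loses at least $mc$.

Consider a disconnected NE in which $i\in C$ sponsors $k\ge1$ links. She could replace them by one link to another component $C'$, so
$$v(C)\ge v(C'\cup\{i\})+(k-1)c\ge v(C').$$
Every component contains a sponsor. Hence all components have the same value, $k=1$, and $C'$ determines $i$. This gives (N1). Adding a link gives (N2), and deleting one gives (N3).

Conversely, let a disconnected network satisfy the conditions. Each component has one root, and every side lies in $Z$. By (N1), (N2) and (1), the union of $Z$ with $m\ge1$ components has value at most $\lambda+(m-1)c$. So a sponsor who buys $m\ge1$ links earns at most $\lambda-c$, and (N3) covers $m=0$. A root who buys $m$ links reaches at most $m+1$ components and earns at most $\lambda$. ∎

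## Appendix B: Proof of Theorem 1

The implications $3\Rightarrow1\Rightarrow2$ are immediate. Assume statement 2, with $c=1$. Repeating a network if necessary, call the networks $g^1,g^2,g^3$.

### 1) Reductions

Call a polymatroid $\ell$ *linear* if, for some positive integer $d$, $d\ell$ is the dimension function of a family of rational subspaces. Linearity is preserved by sums and, through a generic projection, by truncation $\min\{t,\ell\}$ at rational $t\ge0$. The function counting the colors of a set under a coloring is linear.

Reduce the subspaces modulo a large prime $p$ and evaluate them, as linear forms, at a uniform vector. The resulting entropy function is $(d\log p)\ell$. It therefore suffices to find a linear $\ell$ satisfying (N1)–(N3) for each network.

Take a rational solution $v$ of the Shannon test. Truncation at the highest of the three levels preserves (N1)–(N3), so we may assume that $g^3$ has level $v(\mathcal N)$. Call a network *low* if its level is smaller.

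A low network $g^i$ is disconnected. Write $Z^i$, $R_i$ and $\lambda_i$ for its sponsors, roots and level. Then
$$v(Z^i)<\lambda_i,\tag{B.1}$$
since otherwise (N1) would make $Z^i$ determine every root. Define
$$h_i(S)=v(S\cup Z^i)-\lambda_i+1\quad(S\not\subseteq Z^i),\qquad h_i(S)=0\quad(S\subseteq Z^i).$$
This function depends only on $S\cap R_i$ and equals 1 on each root. It is a polymatroid. Indeed, on $R_i$ the inequality $h_i(x|S)\ge h_i(x|S\cup\{y\})$ comes from $v$ when $S\ne\emptyset$, and from (N2) when $S=\emptyset$.

Call a side *heavy* if it contains a component of one of the networks. By (N3), that network is low. The maximal heavy sides of a network are its *branches*. Say that $\ell$ *serves* a network if, at some level, it satisfies (N1), (N2), and (N3) for the branches.

It suffices to find a linear $\ell$ that serves all three networks. For each non-heavy side $B$, we then add the function $\mathbf 1[S\not\subseteq B]$, which gives a fresh secret to everyone outside $B$, as in [12]. Every component learns this secret. So all levels rise by one, the conditions already met persist, and (N3) now holds for $B$.

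Each network is of one of two kinds:

- *separated*: its branches are pairwise disjoint;
- *overlapping*: it is a tree with at least two branches, whose complements are pairwise disjoint.

In a disconnected NE, sides are nested or disjoint, so the network is separated. In a tree, two branches either are disjoint or cover $\mathcal N$, but not both. If both patterns occurred, some branch would be disjoint from a branch $B'$ and would cover $\mathcal N$ with a branch $B''$. Then $B'\subsetneq B''$, contradicting maximality.

If no network is low, there are no branches and $\ell=0$ works. Up to exchanging $g^1$ and $g^2$, two situations remain.

### 2) Nested sponsor sets

Suppose that $g^1$ is low, and that either $g^2$ is not low or $Z^1\subseteq Z^2$. Put $h=h_1$, $R=R_1$ and $V=h(R)>1$.

Every branch and component of $g^2$ and $g^3$ determines $Z^1$ and meets $R$. Hence $h$ serves both networks. Delete $Z^1$ from all sets and give its agents no information. Every loopless matroid on $R$ then serves $g^1$, so we seek a linear one that serves $g^2$ and $g^3$.

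If $g^2$ is low and $Z^2=Z^1$, it too is served automatically, and we replace it by a copy of $g^3$. Otherwise, if $g^2$ is low, put $Y=R\setminus R_2\ne\emptyset$. Each component $K$ of $g^2$ consists of $K_Y=K\cap Y$ and one root. By (B.1),
$$h(Y)<h(K)\le h(K_Y)+1\le|K_Y|+1.\tag{B.2}$$
A matroid in which $Y$ is a flat spanned by every $K_Y$ serves such a $g^2$.

**Case 1: $V\le2$.** The relation $h(\{x,y\})=1$ is an equivalence, so $\lceil h\rceil$ is a matroid of rank two, and hence linear. Components have rank two and branches have rank one, as required. From now on, assume $V>2$.

**Case 2: both networks are separated, and each of their components has at least three elements and lies in no branch.** The conditions on components are automatic when $g^2$ is not low.

Let $\mathcal L$ consist of the inclusion-maximal sets, of size at least two, among the branches of both networks. Each element lies in at most two members of $\mathcal L$. Assign the members generic lines in the rational projective plane. Place each element generically, subject to lying on the lines of the members that contain it. All branches then have rank at most two.

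Let $C$ be a component. If $C$ contains some $L\in\mathcal L$, the elements of $L$ occupy at least two points, since otherwise $L$ would lie in another member. An element of $C\setminus L$ is off their line, so $C$ has rank three.

If $C$ contains no member, the members meeting it come from the other network and are disjoint. Three elements of $C$ that are not all in one member are then non-collinear. So both networks are served at level three.

**Case 3: $g^2$ is not low, and one of the two networks is overlapping.** If both are overlapping, the free matroid works. Otherwise, by symmetry, let $g^2$ be overlapping and $g^3$ separated.

Let $T_1,\dots,T_m$, with $m\ge2$, be the complements of the branches of $g^2$, and let $T_0$ be the rest of $R$. By (1), $V\ge m+h(T_0)$.

If $V=m$, then $T_0=\emptyset$ and (1) gives $h(T_j)=1$. So $h$ counts the sets $T_j$ that a set meets, and $\ell=h$ works.

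If $V>m$, put $u=2$ when $V\ge m+2$, and $u=1$ otherwise. Each component $C$ of $g^3$ meets $T_1,\dots,T_m$ and has at least $m+u$ elements. We color $C$ with all of $m+u$ colors, using color $j\le m$ only in $T_j$, so that no branch of $g^3$ receives every color. Counting colors then serves both networks. A *transversal* is a choice of elements $x_j\in C\cap T_j$ for $1\le j\le m$.

- Suppose that some transversal lies in no branch of $g^3$. Give $x_j$ color $j$, and color the rest of $C$ with the $u$ extra colors, using them all.
- Otherwise, one branch $B$ contains $C\setminus T_0$, because transversals differing in one place intersect. If $u=2$, color a transversal as before, give one element of $C\setminus B$ color $m+2$, and give the rest color $m+1$.
- In the same situation with $u=1$, the branch $B$ misses $T_0$. Otherwise $h(T_0)\ge1+h(T_0|B)\ge2$, which would give $V\ge m+2$. Give $C\cap T_j$ color $j$ and $C\cap T_0$ color $m+1$.

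**Case 4: $g^2$ is low and $g^3$ is overlapping.** Let $T_1,\dots,T_m$, with $m\ge0$, be those complements of branches of $g^3$ that lie in $Y$. Each $K_Y$ meets each $T_j$, because $h(Y|K_Y)<1$ by (B.2).

If the $T_j$ cover $Y$, give $T_j$ color $j$. Otherwise (1) gives $h(Y)\ge m+1$, so $|K_Y|\ge m+1$. In that case, give one element of each $K_Y\cap T_j$ color $j$, and the rest of $Y$ color $m+1$.

Give each element of $R_2$ a color of its own. In the color-counting matroid, $Y$ is a flat spanned by every $K_Y$, and every branch of $g^3$ lacks a color.

**Case 5: $g^2$ is low and $g^3$ is separated.** Each component $C$ of $g^3$ has at least two elements in $R_2$, since $Y$ together with one root has value less than $V$.

Call a branch $B\subseteq C$ of $g^3$ *critical* if it contains $C\cap R_2$ and meets $Y$. Then $h(Y|B)\ge1$, so $h(Y)\ge2$. By (B.2), every $K_Y$ then has at least two elements and is not contained in $B$.

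Put $s=2$ if a critical branch exists, and $s=1$ otherwise. If $s=2$ and $V\le3$, all components have value above two and all branches have value at most two, so Case 2 applies. We may thus assume $V>s+1$, which gives $|C|\ge s+2$.

Partition $Y$ into classes, consisting of its intersections with the critical branches and the remaining singletons. Let $\ell_Y(S)$ be the number of classes that $S$ meets, truncated at $s$. Then $\ell_Y(K_Y)=s$ for every $K$.

For a component $C$ of $g^3$, put $k=s+2-\ell_Y(C)\ge2$. We claim that $|C\cap R_2|\ge k$. This is clear if $\ell_Y(C)=s$. Otherwise $C$ has no critical branch, since a critical branch and the rest of $C$ supply two classes. So $\ell_Y(C)=|C\cap Y|$, and the claim follows from $|C|\ge s+2$.

Color $C\cap R_2$ with exactly $k$ new colors.

- If this set lies in no branch of $g^3$, split it into two nonempty parts without cutting a branch, and use disjoint colors on the two parts. No branch receives all $k$ colors.
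- If it lies in a branch $B$, then $\emptyset\ne C\setminus B\subseteq Y$, and $B$ either misses $Y$ or is critical. Either way, $\ell_Y(B)<\ell_Y(C)$.

Let $\ell_R$ count these colors, and put $\ell=\min\{s+2,\ell_Y+\ell_R\}$. Components of $g^3$ have rank $s+2$, its branches have rank at most $s+1$, and $Y$ is a flat spanned by every $K_Y$.

### 3) Crossing sponsor sets

Suppose that $g^1$ and $g^2$ are low and that neither of $Z^1,Z^2$ contains the other. For $i=1,2$, put
$$F=Z^1\cup Z^2,\qquad q=v(\mathcal N|F),\qquad s_i=h_i(F)\ge1.$$
Since $h_i(S|F)=v(S|F)$, we have $v(x|F)\le1$ for every agent $x$. The function
$$J_i(S)=h_i(S)-v(S|F)=s_i-h_i(F|S)$$
is nonnegative and monotone.

Let $K$ be a component of $g^{3-i}$. It determines $Z^{3-i}$, which contains a root of $g^i$. By (B.1), $K\not\subseteq Z^i$, and therefore $J_i(K)=s_i$. Moreover, $J_i$ is subadditive on disjoint subsets of $K$, because $K$ has at most one element outside $F$.

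We will choose rational weights $0\le\theta_x\le v(x|F)$. Put
$$\theta(S)=\sum_{x\in S}\theta_x,\qquad a_i(S)=\sum_{x\in S\cap R_i}(1-\theta_x).$$
Subadditivity gives $J_i(S)\le a_i(S)$ for $S\subseteq K$. We will construct linear polymatroids $\ell_0,\ell_1,\ell_2$ with
$$\ell_0(x)=\theta_x,\qquad\ell_i(x)=a_i(x),\qquad\ell_i(K)=\ell_i(\mathcal N)=s_i\tag{B.3}$$
for every agent $x$ and every component $K$ of $g^{3-i}$. Then $\ell_0+\ell_{3-i}$ vanishes on $Z^{3-i}$ and equals 1 on each root of $g^{3-i}$. So $\ell=\ell_0+\ell_1+\ell_2$ serves $g^{3-i}$ at level $s_i+1$, and only $g^3$ remains to be checked.

Assign each branch $B$ of $g^3$ one *type* $i$ such that $B$ contains a component of $g^i$. Then $1\le h_i(B)\le s_i+q-1$.

**Case 6: $g^3$ is separated.** Partition $\mathcal N$ into *blocks*, consisting of the branches of $g^3$ and the remaining singletons. Order each component $C$ of $g^3$, and let $\theta^0_x$ be the value of $x$ conditional on $F$ and the earlier elements of $C$. For a block $B$, put $b_B=\theta^0(B)$. Then $\theta^0(C)=q$ and $b_B\le v(B|F)$.

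Put $\kappa_i(B)=s_i+q-1-b_B$ for branches of type $i$, and $\kappa_i(B)=\infty$ for all other blocks. In either case,
$$\kappa_i(B)\ge h_i(B)-b_B\ge J_i(B).\tag{B.4}$$
If $B$ has type $i$ and $x\in B\cap R_i$, set $\theta_x=\max\{\theta_x^0,1-\kappa_i(B)\}$. Otherwise set $\theta_x=\theta^0_x$. By (B.4), $\theta_x\le v(x|F)$ and $\theta_x\le b_B$ for $x\in B$. Summing over blocks, define
$$\ell_0(S)=\min\Big\{q,\sum_B\min\{b_B,\theta(S\cap B)\}\Big\},$$
$$\ell_i(S)=\min\Big\{s_i,\sum_B\min\{\kappa_i(B),a_i(S\cap B)\}\Big\}.$$
These functions are linear and have the singleton values in (B.3). Each block contributes at least $J_i(K\cap B)$ to the sum for $\ell_i(K)$, so the rest of (B.3) holds too.

Let $C$ be a component of $g^3$. Clearly $\ell_0(C)=q$. If $C$ has a branch of type $3-i$, then $\ell_i(C)=s_i$ by (B.3). Otherwise each block $B\subseteq C$ contributes at least $h_i(B)-b_B$. Indeed, it contributes $\kappa_i(B)$ if one of its weights was raised, and $a_i(B)=|B\cap R_i|-b_B$ if none was. The sum is at least $h_i(C)-q=s_i$. Hence
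$$\ell(C)=\ell(\mathcal N)=q+s_1+s_2.$$
A branch of type $i$ has $\ell_0(B)+\ell_i(B)\le b_B+\kappa_i(B)=s_i+q-1$. So $g^3$ is served.

**Case 7: $g^3$ is overlapping.** Take $\theta_x=v(x|F)$ and $\ell_0=\theta$. Fix $i$, and let $T$ range over the complements of the branches of type $i$. Put
$$e_T=v(F\,|\,\mathcal N\setminus T)=h_i(F\cap T\,|\,\mathcal N\setminus T).$$
These sets $T$ are disjoint, so the chain rule gives
$$J_i(S)\le s_i-\sum_{T:\,T\cap S=\emptyset}e_T.\tag{B.5}$$
In particular, $d_i=s_i-\sum_Te_T\ge0$. Define
$$\ell_i(S)=\min\Big\{a_i(S),\ d_i+\sum_T\min\{e_T,a_i(S\cap T)\}\Big\}.$$
To see that $\ell_i$ is linear, clear denominators and take independent spaces $Q$ and $Q_T$ of dimensions $d_i$ and $e_T$. Give each $x$ a set of $a_i(x)$ generic vectors, in $Q\oplus Q_T$ if $x\in T$, and in $Q$ if $x$ lies in no $T$. The rank of a matrix with generic nonzero entries is its maximum matching size, which here is the displayed formula.

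Let $S\subseteq K$, and obtain $S'$ by removing from $S$ every $T$ with $a_i(S\cap T)<e_T$. By (B.5), the second term of the outer minimum is at least
$$J_i(S')+a_i(S\setminus S')\ge J_i(S).$$
Thus $\ell_i(S)\ge J_i(S)$. Since $J_i(x)=a_i(x)$ and $\ell_i\le s_i$, this proves (B.3).

Finally, let $B=\mathcal N\setminus T$ have type $i$. Then $\ell_i(B)\le s_i-e_T$, so
$$\ell(\mathcal N)-\ell(B)\ge e_T+\theta(T)\ge v(F|B)+v(\mathcal N|B\cup F)=v(\mathcal N|B)\ge1.$$
Hence the tree $g^3$ is served. ∎

## Appendix C: Proof of Lemma 2

Let $v_M(S)$ be the rank of the set of labels of the leaders in $S$. In $g_M^1$, the sponsors have value zero, components have value one, and unions of two components have value at most two. In the other networks, components have value three and sides have value at most two. By Lemma 1, all four networks are NE for $v_M$ at unit cost.

Now let them be NE for a polymatroid $v$ and costs $(c_j)$. In any one of them, take distinct components $C,C'$, the root $\rho$ of $C$, and the side $B$ of a link into $\rho$. Redirecting this link to $j\in C'$ gives
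$$v(C)-c_\rho\ge v(B\cup C')-c_j.\tag{C.1}$$
Take $j$ to be the root of $C'$, and also exchange the two components. It follows that $v(C)-c_\rho$ is the same for all components and that $C'$ determines $B$. Hence each component determines every sponsor of its network.

For a pair $p$, let $c_p$ be the cost of linking to its leader. The network $g^1_M$ gives a number $\mu$ such that, for all pairs $p,p'$,
$$v(p)=\mu+c_p,\qquad v(p'|p)\le c_{p'}.\tag{C.2}$$

Every agent is a sponsor in $g^2_M$ or in $g^3_M$, so every $D_e$ has value $V=v(\mathcal N)$. The set $D_{e_0}$ contains no head and thus consists of sponsors of $g^4_M$. So every group also has value $V$. By (C.1), every root of these three networks has the minimum cost $c$.

Deleting the last path link in $g^2_M$ and in $g^3_M$ shows that $v(P_e\cup b_e)$ and $v(P_e\cup a_e)$ are at most $V-c$. Submodularity then gives $v(P_e)\le V-2c$. A group of kind (c) consists of three pairs of cost $c$, so (C.2) gives $V\le\mu+3c$. Therefore every pair $p\subseteq P_e$ satisfies
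$$\mu+c\le v(p)\le v(P_e)\le V-2c\le\mu+c.$$
Equality holds throughout. Thus $c_p=c$, the pair $p$ determines $P_e$, and $V=\mu+3c$.

By (C.2), adding a point to a nonempty $S$ raises $v(P_S)$ by at most $c$. The groups of kind (a) give $v(P_S)=\mu+3c$ for every basis $S$. So any two distinct points have value $\mu+2c$. Deleting the last path link in a group of kind (b) bounds the value of a collinear triple by $\mu+2c$. Two points therefore determine their whole line, and (2) follows. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

Suppose that $H(U_S)=\tau r(S)$ for random variables $(U_e)$ and some $\tau>0$. Give $U_e$ to each leader labelled $e$, and give the followers nothing. With $f(x)=x$ and $c=\tau$, the value function is $\tau v_M$, so all four networks are NE.

Conversely, suppose that they coexist, and put $U_e=X_{P_e}$. By (2), $H(U_S)=t_{r(S)}$ for nonempty $S$, where $f(t_k)=\mu+kc$. Concavity of $f$ gives $t_3-t_2\ge t_2-t_1$, and submodularity of $H$ gives the reverse inequality. Call the common difference $\tau>0$. For every ordered basis $(x,y,z)$,
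$$I(U_x;U_y|U_z)=2t_2-t_1-t_3=0.$$

We remove the information common to all points by the standard double Markov argument [13]. Fix a basis $\{x,y,z\}$, and let $W$ be the conditional law of $U_z$ given $(U_x,U_y)$. Then $W$ is a function of $U_x$ and also of $U_y$. Moreover, $U_z$ is independent of $(U_x,U_y)$ given $W$. The Shannon inequality
$$H(W|U_z)\le H(W|U_x)+H(W|U_y)+I(U_x;U_y|U_z)\tag{D.1}$$
shows that $W$ is a function of $U_z$. Hence
$$H(W)=I(U_x,U_y;U_z)=t_1-\tau.$$
Every other point forms a basis with two of $x,y,z$, so by (D.1), $W$ is a function of every $U_e$. Consequently $H(U_S|W)=\tau r(S)$ for all $S$.

Condition on a value $w$ of positive probability. A nonnegative quantity with zero average vanishes at each such $w$. So independent sets of $M$ give independent variables, and each set determines its closure. Any two points lie in a circuit, since $M$ is connected, and deleting either one from the circuit shows that their entropies are equal. Thus $H(U_S|W=w)=\tau_wr(S)$. The numbers $\tau_w$ average to $\tau$, so one of them is positive and $M$ is entropic. This proves Theorem 2.

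Kühne and Yashfe prove that no algorithm decides whether a matroid is entropic, using generalized Dowling geometries of rank three [8, Theorem 1.2 and Section 7]. Removing loops and parallel elements does not change the answer. A simple disconnected matroid of rank three is a line plus a point, which is entropic. So the problem remains undecidable for simple connected matroids of rank three, and Corollary 1 follows. ∎

## Appendix E: Proof of Theorem 3

We use three known facts.

1. Almost entropic polymatroids form a closed convex cone that is closed under contraction and truncation [11, Section 1 and Lemmas 1 and 3].
2. (Ahlswede–Körner lemma; see [10, Proposition 3.13].) Let $w$ be almost entropic, and let $A,B$ be subsets of its ground set. Then $w$ has an almost entropic extension by an element $W$ such that $w(W|A)=0$ and $w(A'|W)=w(A'|B)$ for all $A'\subseteq A$.
3. (Hoffman [14].) For a fixed feasible finite system of linear inequalities, a point that violates each by at most $\varepsilon$ lies within $O(\varepsilon)$ of a solution.

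Let $M$ be almost entropic. For small $\delta>0$, choose $(U_e)$ with $|H(U_S)-\delta r(S)|\le\delta^2$ for all $S$. Distribute these variables as in Appendix D, and also give all agents one common independent fair bit. Put $c=f'(1)\delta>0$. On nonempty sets, $v/c$ equals a constant plus $v_M+o(1)$ as $\delta\to0$. So the networks approximately coexist.

Conversely, take a CIN in which no deviation gains more than $\varepsilon c$. On the finitely many values of the entropy function, the concave function $f$ is a nonnegative combination of functions $\min\{t,\cdot\}$. By fact 1, $w(S)=v(P_S)/c$ is almost entropic. Applying fact 3 to the Shannon test, and then Lemma 2, gives
$$w(S)=\mu+r(S)+O(\varepsilon)\qquad(S\neq\emptyset).$$
Here $\mu$ may depend on $\varepsilon$, but the implied constants depend only on $M$.

Fix a basis $\{x,y,z\}$, and apply fact 2 with $A=\{x,y\}$ and $B=\{z\}$, as in [10, Proposition 3.16]. Then
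$$w(W)=w(A)-w(A|z)=\mu+O(\varepsilon),$$
$$w(W|x)=w(x|z)+w(W)-w(x)=O(\varepsilon),$$
and likewise for $y$. Inequality (D.1) holds for all polymatroids. It gives $w(W|z)=O(\varepsilon)$, and then $w(W|e)=O(\varepsilon)$ for every $e\in E$. Hence
$$w(S|W)=r(S)+O(\varepsilon)\qquad(S\subseteq E).$$
The left side is almost entropic by fact 1. Letting $\varepsilon\to0$ shows that $M$ is almost entropic.

Yashfe proves that no algorithm decides whether a matroid is almost entropic, again using matroids of rank three [9, Theorem 1 and Section 7]. The restriction to simple connected matroids is handled as in Appendix D. ∎

## References

[1] A. M. Alaa, K. Ahuja, and M. van der Schaar, "Self-organizing networks of information gathering cognitive agents," arXiv:1503.04768, 2015.

[2] V. Bala and S. Goyal, "A noncooperative model of network formation," *Econometrica*, vol. 68, 2000.

[3] S. Kalyanaraman and C. Umans, "The complexity of rationalizing network formation," in *Proc. IEEE FOCS*, 2009.

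[4] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] R. Dougherty, C. Freiling, and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[6] T. Chan and A. Grant, "Dualities between entropy functions and network codes," arXiv:0708.4328, 2007.

[7] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461, 2022.

[8] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465, 2022.

[9] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302, 2025.

[10] M. Bamiloshin, O. Farràs, and C. Padró, "A note on extension properties and representations of matroids," arXiv:2306.15085, 2025 version.

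[11] F. Matúš and L. Csirmaz, "Entropy region and convolution," arXiv:1310.5957, 2013.

[12] M. Ito, A. Saito, and T. Nishizeki, "Secret sharing scheme realizing general access structure," in *Proc. IEEE Globecom*, 1987.

[13] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
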